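# Learning the Price History from Snapshots in Network Revenue Management with Reusable Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a network of reusable resources whose arrival rates, routing probabilities and service rates all depend on the posted price. Mixing-time bounds say that such a network approximately forgets old prices. We ask whether it ever forgets one exactly, and show that it does not. For every connected Jackson network with finitely many servers per node, started empty, the distribution of the occupancy vector at one instant determines the whole piecewise-constant history of its positive rates, up to a change of clock. The number and times of the price changes may be unknown, and neither stability nor acyclicity is needed. For a finite menu of stable prices that are distinguished by their first-layer loads, we also prove a converse to mixing. Two histories that last disagreed $k$ periods ago remain at total variation distance at least $\delta\mathrm e^{-\Gamma k}$, whatever happened earlier. Hence $\mathrm e^{\Theta(k)}$ independent snapshots are necessary and sufficient to recover the last $k$ prices, uniformly in the horizon.

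## 1 Introduction

Jia, Shi and Shen (2022) model network revenue management with reusable resources as a Jackson network whose parameters are set by prices. The central difficulty in their analysis is the transient that follows a price change. To handle it, they replace a queue whose arrival rate has been varying by an *alternative queue*. This queue runs at a constant rate, from a starting time chosen so that the two customer distributions agree at a given instant.

That device raises a basic question: **when can two different price histories leave a network in the same distribution?** With infinitely many servers this happens constantly, because the occupancy law is a product of Poisson laws and retains one number per resource (Massey and Whitt 1993). We show that with finite capacities it happens only for trivial reasons.

### 1.1 Problem Description

A firm opens with an empty network and follows a predetermined price schedule. At closing time an observer counts the customers at each resource. We call this vector a *snapshot*. The observer sees no arrivals, departures, routes or prices, but may collect snapshots from independent repetitions of the same schedule. We ask what their distribution reveals about the schedule.

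### 1.2 Main Results and Contributions

**(Uniqueness.)** Theorem 1 shows that the snapshot law determines every arrival rate, routing probability and service rate at every earlier time, up to one common change of clock. One consequence is that the demand and service parameters of all prices on a menu can be learned from closing-time counts alone.

**(Separation.)** Theorem 2 gives a lower bound on the distance between snapshot laws that does not depend on the horizon. It applies when the prices have distinct first-layer loads. No choice of earlier prices, however long, can then disguise a recent one. The exponential dependence on the age of the price is unavoidable.

**(Method.)** The information lies in the generating function at large *negative* arguments. For a single-server queue with final occupancy $y$, the arrival and service rates $\lambda,\mu$ of the last price satisfy

$$\lim_{\xi\to-\infty}\xi\,\mathbb E[\xi^{y}]=-\frac{\mu}{\lambda}\,\mathbb P(y=0).$$

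One can therefore read off the last price, undo it, and repeat.

A network presents two obstacles. First, $\lambda$ becomes an operator acting on the other queues, and we must rule out cancellation between different arcs. Second, the formula needs external arrivals, which interior resources lack. We show that the snapshot law determines the generating functions of auxiliary networks in which selected resources are always busy. Those resources supply the missing arrivals.

### 1.3 Literature Review

**Transient Analysis of Jackson Networks.** Exponential convergence to the steady state is studied by Fayolle et al. (1993), Iscoe and McDonald (1994), and Lorek and Szekli (2015). These works, like Jia et al. (2022), bound the influence of the past from above. We bound it from below. Generating-function equations with boundary terms go back to Bailey (1954), and Massey (1984) developed a shift-operator description of Jackson networks. Treating an overloaded node as a Poisson source is familiar from Goodman and Massey (1984).

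**Inference for Queues.** Asanjarani et al. (2021) survey this area. The closest network result we know is that of Glynn and Mandjes (2027). Under structural conditions, they identify the constant parameters of a single-server Jackson network from customers' entry and exit records. Goldenshluger and Koops (2019) allow time-varying arrivals, in an infinite-server queue observed over time. Our data come from one instant, and the unknown is an arbitrarily long history. To our knowledge, uniqueness was not previously known even for one queue.

**Recovering Dynamics from Terminal Data.** Guan et al. (2026) identify time-homogeneous linear diffusions from marginals observed over time. The inverse first-passage problem recovers a moving boundary from the law of a hitting time (Chen et al. 2011). Closer in form is the uniqueness of a path given all its iterated integrals (Hambly and Lyons 2010). The plan of finding the last linear piece by an asymptotic limit and then removing it appears in that setting in Lyons and Xu (2017). These results do not imply ours, because the snapshot law is only one particular linear image of the iterated integrals of the rates.

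## 2 Problem Formulation

Let $\mathcal I$ be a finite set of resources with capacities $1\le c_i<\infty$. Node $0$ represents the outside, and we put $c_0=1$. Let $E$ be a set of arcs $e=(e^-,e^+)$ between distinct nodes of $\mathcal I\cup\{0\}$.

A price induces a total arrival rate $\alpha$, routing probabilities $P_{ij}$ and service rates $\mu_i$. We encode them in the *rate vector*

$$r_{0i}=\alpha P_{0i},\qquad r_{ij}=\mu_iP_{ij},\qquad\text{so that}\quad \mu_i=\sum_jr_{ij}.$$

The state $\mathbf y$ counts the customers at each resource. Customers arrive at $i$ at rate $r_{0i}$ and move from $i$ to $j$ at rate $r_{ij}\min(y_i,c_i)$. A price change switches all rates at once, including for customers already present.

**Assumption 1.** *(Fixed connected network.) Every resource can be reached from $0$ and can reach $0$. The graph induced on $\mathcal I$ is connected when directions are ignored. Every rate vector is positive on $E$ and zero elsewhere.*

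Connectedness is needed, since separate components could run on separate clocks. Positivity excludes turn-off prices that delete an arc. Cycles and overloaded resources are allowed.

**Definition 1.** *A schedule is a finite list $u=((\ell_1,r^1),\dots,(\ell_M,r^M))$ of batches, each with a positive length and a rate vector. Its snapshot law $\nu_u$ is the law of $\mathbf y$ at time $T=\sum_m\ell_m$, starting empty. Its reduced form is obtained from $(\ell_1r^1,\dots,\ell_Mr^M)$ by summing each maximal run of proportional entries.*

The generator $Q(r)$ is bounded on $\ell^1$ and linear in $r$. If $u$ has reduced form $(q_1,\dots,q_n)$, then

$$\nu_u=\delta_{\mathbf 0}\,\mathrm e^{Q(q_1)}\cdots\mathrm e^{Q(q_n)}.\tag{1}$$

The reduced form describes the schedule up to a change of clock. By (1), it is the most that a snapshot could reveal.

## 3 Saturated Networks

Let $Z\subseteq\mathcal I\cup\{0\}$ and $U\subseteq\mathcal I$ be disjoint. Nodes in $Z$ will be always busy, nodes in $U$ will be ordinary queues, and all other nodes are deleted. Let $E(Z,U)$ consist of the arcs with both ends in $Z\cup U$ and at least one end in $U$.

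A *trajectory* $\omega$ is a finite sequence of arcs $e_1,\dots,e_N\in E(Z,U)$ with times $0<t_1<\dots<t_N<T$. Let $y_j(t)$ be the number of moves into $j$ minus the number out of $j$ by time $t$. Put $s_j=c_j$ for $j\in Z$ and $s_j=\min(y_j^+,c_j)$ for $j\in U$. For positive $z=(z_j)_{j\in Z\cup U}$, define

$$W(\omega)=\prod_{k=1}^Nr_{e_k}(t_k)\,s_{e_k^-}(t_k-)\cdot\exp\Big(-\int_0^T\sum_{j\in U}\mu_js_j\,dt\Big),\qquad G(z)=\int W(\omega)\,z^{y(T)}\,d\omega .$$

Here $d\omega$ sums over arc sequences and integrates over times. Trajectories of positive weight keep $y_j\ge0$ on $U$. For $(Z,U)=(\{0\},\mathcal I)$, the function $G$ is the generating function of $\nu_u$ at $(z_j/z_0)_j$.

Let $m(n)$ be the total weight of trajectories that use each arc $e$ exactly $n_e$ times, and put $\Lambda_e=c_{e^-}\int_0^Tr_e\,dt$. Since $z^{y(T)}=\prod_e(z_{e^+}/z_{e^-})^{n_e}$, we have

$$m(n)\le\prod_e\frac{\Lambda_e^{n_e}}{n_e!},\qquad G(z)\le\exp\Big(\sum_e\Lambda_e\frac{z_{e^+}}{z_{e^-}}\Big).\tag{2}$$

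For fixed $z_Z$, therefore, $G$ is an entire power series in $z_U$ with nonnegative coefficients. Define operators by $S_jz^y=\min(y_j,c_j)z^y/z_j$ for $j\in U$, and put $S_j=c_j/z_j$ for $j\in Z$. As a function of the terminal time, the integral defining $G$ is the Duhamel series for

$$\dot G=\mathcal LG,\qquad G|_{t=0}=1,\qquad\mathcal L=\sum_{(j,k)\in E(Z,U)}r_{jk}z_kS_j-\sum_{j\in U}\mu_jz_jS_j.\tag{3}$$

Given a positive vector $v$, we fix $z_Z=v_Z$ and use the norm $\|\sum_yF_yz_U^y\|_v=\sum_y|F_y|v_U^y$. Then $\|z_j\|_v=v_j$ and $\|S_j\|_v\le c_j/v_j$, so (3) has bounded coefficients in each of these Banach spaces. Also $|F(v)|\le\|F\|_v$, with equality when $F$ has nonnegative coefficients.

Now fix two nonempty schedules $u,u'$. Primes refer to $u'$, and $G,G'$ are taken at their own terminal times.

**Definition 2.** *The pair $(Z,U)$ is matched if every node of $U$ is reachable from $Z$ along $E(Z,U)$, and $G(z)/G'(z)$ depends only on $z_Z$.*

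If $\nu_u=\nu_{u'}$, then $(\{0\},\mathcal I)$ is matched.

**Proposition 1.** *(Saturation.) Let $(Z,U)$ be matched, let $a\in Z$, and put $D=\{k\in U:(a,k)\in E\}$. Then $((Z\setminus\{a\})\cup D,\ U\setminus D)$ is matched.*

*Proof Sketch.* Sending $z_a\to0$ floods the resources in $D$ and suppresses moves into $a$. The limit is computed in Appendix A. $\square$

## 4 Identifying the Last Price

Fix a matched pair $(Z,U)$ and an arc $(a,i)$ with $a\in Z$ and $i\in U$. Write $c=c_i$, $\mu=\mu_i$ and $G=\sum_nG_nz_i^n$, with $G_n=0$ for $n<0$. Decompose

$$\mathcal L=z_i\mathcal A+(\mathcal B-\mu z_i)S_i+\mathcal K,\qquad\mathcal A=\sum_{j\in Z\cup U}r_{ji}S_j,\qquad\mathcal B=\sum_{j\in Z\cup U}r_{ij}z_j.$$

The operators $\mathcal A,\mathcal B,\mathcal K$ act only on variables other than $z_i$. The scalar part of $\mathcal A$ is $\lambda=\sum_{b\in Z}c_br_{bi}/z_b>0$.

Call a positive vector $v$, indexed by $(Z\cup U)\setminus\{i\}$, *admissible* if $\|\mathcal A-\lambda\|_v\le\lambda/2$ in every batch of both schedules. In that case $\mathcal A$ is invertible. In the statements below, rates refer to the last batch and $G_n$ to the terminal time.

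**Lemma 1.** *(Expansion at negative infinity.) For admissible $v$, as $\xi\to-\infty$,*

$$H(\xi):=\sum_{n\ge c}G_n\xi^{n-c}=-\frac{G_{c-1}}{\xi}-\frac{h_2}{\xi^2}-\frac{h_3}{\xi^3}+O(\xi^{-4})$$

*in the norm $\|\cdot\|_v$, where*

$$h_2=G_{c-2}+\mu\mathcal A^{-1}G_{c-1},\tag{4}$$

$$\begin{aligned}\mathcal Ah_3={}&\mathcal AG_{c-3}+3\mu G_{c-2}+\mu^2\mathcal A^{-1}G_{c-1}\\&+\mu[\mathcal A^{-1},\mathcal K]G_{c-1}+c\mu\mathcal A^{-1}\mathcal BG_c-\mathcal BG_{c-1}.\end{aligned}\tag{5}$$

Here $[\cdot,\cdot]$ is the commutator. We will read the incoming rates from (4) and the outgoing rates from (5). Each step needs a lemma that excludes cancellation.

**Lemma 2.** *(Incoming arcs.) With $z_Z=\mathbf 1$, the series $S_jG_{c-1}$, $j\in U\setminus\{i\}$, are linearly independent.*

**Lemma 3.** *(Outgoing arcs.) Fix positive numbers $w_j$. Put $v_a=1$ and $v_j=Rw_j$ for $j\ne a,i$. Then $\mathcal B(v)G_c(v)/G_{c-1}(v)=o(R)$ as $R\to\infty$.*

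Let $r,r'$ be the last rate vectors of $u,u'$, and put $\kappa_j=\mu_j'/\mu_j$.

**Proposition 2.** *(One resource.) We have $r'_e=\kappa_ir_e$ for every arc $e\in E(Z,U)$ incident with $i$, except possibly $(i,a)$.*

**Proposition 3.** *(The whole network.) If $\nu_u=\nu_{u'}$, then $r'$ is proportional to $r$.*

*Proof Sketch.* Repeated saturation brings every resource within reach of Proposition 2. The order of saturation can be chosen to show that any two neighbors have the same $\kappa_j$. All results of this section are proved in Appendix B. $\square$

## 5 Recovery of the Price History

### 5.1 Uniqueness

**Theorem 1.** *Under Assumption 1, two schedules have the same snapshot law if and only if they have the same reduced form.*

*Proof Sketch.* Proposition 3 identifies the direction of the last factor in (1). That factor is invertible, so we cancel it and use induction. Details are in Appendix C. $\square$

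**Corollary 1.** *(No alternative queue.) Consider an M/M/c queue that starts empty, with a fixed service rate and a nonconstant positive step-function arrival rate. Its terminal law differs from that of every constant-rate M/M/c queue started empty, whatever the rates and starting time of the latter.*

Indeed, the first reduced form has at least two entries and the second has at most one. The exact matching used by Jia et al. (2022) is therefore not available in general. This does not contradict approximate mixing.

**Corollary 2.** *(Learning from closing-time counts.) Suppose that each price of a finite menu is posted for one unit period, in a known order, and that consecutive true rate vectors are not proportional. Then the snapshot law determines $\alpha(\mathbf x)$, $P(\mathbf x)$ and $\mu(\mathbf x)$ for every price $\mathbf x$. Over any compact set of positive rates containing the truth, the estimator minimizing total variation distance to the empirical snapshot law is strongly consistent.*

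### 5.2 Separation and Sample Complexity

Now let $\mathcal X$ be a finite menu of at least two prices with known rates, and post one price per unit period. A *Layer-1* resource is one whose only incoming arc is from $0$.

**Assumption 2.** *(Stable, distinguishable prices.) The network is stable under each price. Any two prices give different values of $r_{0i}/\mu_i$ at some Layer-1 resource $i$.*

Every acyclic network has a Layer-1 resource, and the second condition then holds for generic rates. Both conditions hold in the numerical instance of Jia et al. (2022), where resource 1 has service rate $5$ and arrival rates $8$, $6$ and $5$.

**Theorem 2.** *Under Assumptions 1 and 2, there are positive constants $\delta,\gamma,\Gamma,C$, depending only on the network and the menu, with the following properties.*

1. *For every $T$, if two sequences in $\mathcal X^T$ last disagree in period $T-k$, their snapshot laws satisfy $\|\nu-\nu'\|_{\rm TV}\ge\delta\mathrm e^{-\Gamma k}$.*
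2. *For every $k\ge0$, there are a horizon and such a pair with $\|\nu-\nu'\|_{\rm TV}\le C\mathrm e^{-\gamma k}$.*
3. *Let $N_k$ be the least number of independent snapshots from which the last $k+1$ prices can be recovered with probability at least $2/3$, for every $T>k$ and every sequence. Then $C^{-1}\mathrm e^{\gamma k}\le N_k\le C\mathrm e^{2\Gamma k}$.*

*Proof Sketch.* At a Layer-1 resource, $H$ is bounded on a half-plane uniformly over all histories. Closeness of two laws therefore propagates from the unit disc to large negative arguments, where (4) separates different last prices. Each later period shrinks the distance by at most a fixed factor. Details are in Appendix C. $\square$

## 6 Conclusion and Broader Impacts

A network with finite capacities keeps a complete record of its price schedule in its current distribution, although old prices are exponentially expensive to read. Repeated aggregate occupancy counts can therefore disclose demand parameters and past pricing decisions. Two questions remain open here. One is whether the uniform separation of Theorem 2 extends to prices that differ only at deeper resources. The other is whether Theorem 1 extends to measurable rate paths. Our results do not cover policies that react to the current state.

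## Appendix

Throughout, $C$ and $\eta$ denote positive constants that may change from line to line.

## A Technical Results in Section 3

*Proof of Proposition 1.*

Write $(Z^*,U^*)$ for the new pair and $G^*$ for its generating function. Given a path from $Z$ to a node of $U^*$, take its last vertex in $Z\cup D$. This vertex is not $a$, since the next vertex would then lie in $D$. The rest of the path lies in $E(Z^*,U^*)$, which proves reachability.

Split a trajectory into its moves out of $a$ and the remainder $\omega^*$. Multiply $G$ by $\exp(-\sum_{k\in D}\Lambda_{ak}z_k/z_a)$. The integral over moves out of $a$ becomes an expectation over independent Poisson processes with intensities $c_ar_{ak}(t)z_k/z_a$, $k\in D$.

Let $z_a\to0$ with the other coordinates fixed. The remaining integrand is at most $C^{|\omega^*|}$, which is integrable in $\omega^*$. It tends to zero if $\omega^*$ contains a move into $a$. For fixed $\omega^*$ and $\epsilon>0$, the probability that $s_k=c_k$ throughout $[\epsilon,T]$ for all $k\in D$ tends to one.

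In the limit, moves with both ends in $Z^*$ affect no other factor and can be integrated out. Dominated convergence gives

$$G(z)\exp\Big(-\sum_{k\in D}\Lambda_{ak}\frac{z_k}{z_a}\Big)\longrightarrow G^*(z)\exp\Big(\sum_{\substack{e\in E(Z,U)\\e^-,e^+\in Z^*}}\Lambda_e\frac{z_{e^+}}{z_{e^-}}-\sum_{k\in D}c_k\int_0^T\mu_k\,dt\Big).$$

Neither exponential involves $z_{U^*}$. Hence, if $z$ and $\tilde z$ agree outside $U^*$, then $G(z)/G(\tilde z)\to G^*(z)/G^*(\tilde z)$. The ratio on the left is the same for both schedules, so its limit is too. **Q.E.D.**

## B Technical Results in Section 4

*Proof of Lemma 1.*

Taking coefficients in (3) gives, for $n\ge-1$,

$$\dot G_n=\mathcal AG_{n-1}+\big(\mathcal K-\mu\min(n,c)\big)G_n+\min(n+1,c)\,\mathcal BG_{n+1}.\tag{6}$$

Multiplying by $\xi^{n-c}$ and summing over $n\ge c$ yields

$$\dot H=\Big(\xi\mathcal A+\mathcal K-c\mu+\frac{c\mathcal B}{\xi}\Big)H+\mathcal AG_{c-1}-\frac{c\mathcal BG_c}{\xi},\qquad H|_{t=0}=0.\tag{7}$$

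By admissibility, for large negative $\xi$ the homogeneous equation contracts by a factor at most $\exp(-\eta|\xi|t)$ over every interval of length $t$. The forcing is bounded, so $H=O(1/|\xi|)$ throughout $[0,T]$.

On the last batch, set $h_0=G_c$ and $h_1=G_{c-1}$, and define

$$\mathcal Ah_{k+1}=\dot h_k-(\mathcal K-c\mu)h_k-c\mathcal Bh_{k-1},\qquad k=1,2.\tag{8}$$

These functions are smooth up to the endpoints of the batch. Substitute $\widehat H=-\sum_{k=1}^3h_k\xi^{-k}$ into (7). The terms of orders $\xi^0,\xi^{-1},\xi^{-2}$ cancel, leaving a residual $O(|\xi|^{-3})$. The contraction estimate then gives $H-\widehat H=O(\xi^{-4})$ at time $T$.

Equation (6) with $n=c-1$ and equation (8) with $k=1$ give (4). Equation (6) also gives

$$\dot G_{c-2}-(\mathcal K-c\mu)G_{c-2}-c\mathcal BG_{c-1}=\mathcal AG_{c-3}+2\mu G_{c-2}-\mathcal BG_{c-1},$$

$$\mathcal A^{-1}\dot G_{c-1}-(\mathcal K-c\mu)\mathcal A^{-1}G_{c-1}=G_{c-2}+\mu\mathcal A^{-1}G_{c-1}+[\mathcal A^{-1},\mathcal K]G_{c-1}+c\mathcal A^{-1}\mathcal BG_c.$$

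Adding $\mu$ times the second identity to the first proves (5). **Q.E.D.**

*Proof of Lemma 2.*

The constant term of $G_{c-1}$ is positive, as shown by trajectories consisting of exactly $c-1$ moves on $(a,i)$.

Suppose that $\sum_jb_jS_jG_{c-1}=0$ with $b\ne0$. Let $d(j)$ be the directed distance from $Z$ to $j$ in $E(Z,U)$. Choose $k$ in the support of $b$ with $d:=d(k)$ minimal. Let $\chi$ be a shortest path from $Z$ to $k$, with last arc $e_*$.

For $R\ge1$, put $v_j=R^d$ on $\operatorname{supp}b\setminus\{k\}$ and $v_j=1$ elsewhere. The assumed relation implies

$$(S_kG_{c-1})(v)\le CR^{-d}\,G_{c-1}(v).\tag{9}$$

We contradict (9) by inserting one customer who travels along $\chi$.

**Cost of an insertion.** Take a trajectory of positive weight and insert the arcs of $\chi$, in order, at any times $0<\tau_1<\dots<\tau_d<T$. No occupancy in $U$ decreases, and the total occupancy of $U$ increases by at most one. The old jump factors therefore do not decrease. Each new jump factor is at least the smallest rate, and the exponential factor loses at most $\exp(-T\max_{j,t}\mu_j(t))$.

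If the old trajectory has count vector $n$, each new trajectory arises in at most $\prod_{e\in\chi}(n_e+1)$ ways. Integrating over the insertion times gives

$$m(n+\mathbf 1_\chi)\ge\frac{\eta\,m(n)}{\prod_{e\in\chi}(n_e+1)}.\tag{10}$$

**Typical counts.** Put $\hat v_j=R^{\min(d(j),d)}$ for $j\ne k$, and $\hat v_k=R^{d-1}$. Taking $v_i=1$, we have $\hat v\ge v$, with equality on $Z$. The ratio $\hat v_{e^+}/\hat v_{e^-}$ is at most $R$ on every arc and equals $1$ on $e_*$. By (2), the contribution of a count vector $n$ to $G_{c-1}(v)$ is at most

$$\frac{\Lambda_{e_*}^{n_{e_*}}}{n_{e_*}!}\prod_{e\ne e_*}\frac{(R\Lambda_e)^{n_e}}{n_e!}.$$

Fix $\epsilon>0$. Call $n$ *good* if $n_e<C_1R$ for every $e$ and $n_{e_*}<\epsilon R$. Recall that $\sum_{n\ge N}x^n/n!\le(\mathrm ex/N)^N$ for $N\ge x$. Thus, for large $C_1$ and $R$, the other count vectors contribute at most

$$\exp(CR)\Big[|E|\,(C/C_1)^{C_1R}+\big(C/(\epsilon R)\big)^{\epsilon R}\Big].$$

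This tends to zero once $C_1$ is large enough, and $C_1$ can be chosen independently of $\epsilon$. Since $G_{c-1}(v)$ is at least its constant term, good vectors contribute at least half of it for large $R$.

**Conclusion.** The insertion preserves the terminal value of $y_i$. It also preserves $v^y$, because $v_k=1$ and $v_Z=\mathbf 1$, and it makes $y_k\ge1$. Summing (10) over good vectors gives

$$(S_kG_{c-1})(v)\ge\frac{\eta\,G_{c-1}(v)}{2(C_1R+1)^{d-1}(\epsilon R+1)}.$$

For small $\epsilon$ and then large $R$, this contradicts (9). **Q.E.D.**

*Proof of Lemma 3.*

Let the length $\ell>0$ of the last batch vary. Put $\bar\mu=\sum_{j\in U}c_j\mu_j$ and

$$f_R(\ell)=\mathrm e^{\bar\mu\ell}G_{c-1}(v),\qquad\Phi(\ell)=\sum_{j\in U\setminus\{i\}}\Lambda_{aj}w_j.$$

The function $\Phi$ is affine, with slope $\beta=c_a\sum_{j\in U\setminus\{i\}}r_{aj}w_j$.

The operator $\mathcal L+\bar\mu$ preserves nonnegative coefficients. Hence $f_R$ is a power series in $\ell$ with nonnegative coefficients, and $\tau\mapsto\log f_R(\mathrm e^\tau)$ is convex. Keeping only the moves from $a$ to $U\setminus\{i\}$ and the moves out of $i$, we also obtain

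$$\frac{\dot f_R}{f_R}\ge R\beta+c\,\frac{\mathcal B(v)G_c(v)}{G_{c-1}(v)}.\tag{11}$$

Apply (2) at the point $v$, extended by $z_i=\sqrt R$. The ratio $z_{e^+}/z_{e^-}$ is $O(\sqrt R)$ except on arcs from $a$ to $U\setminus\{i\}$. Therefore $f_R\le\exp(R\Phi+O(\sqrt R))$.

Conversely, consider trajectories that use only arcs out of $a$, with exactly $c-1$ moves on $(a,i)$. Their exponential factor is bounded below independently of $R$, so $f_R\ge\eta\exp(R\Phi)$.

Thus $R^{-1}\log f_R(\mathrm e^\tau)\to\Phi(\mathrm e^\tau)$ for every real $\tau$. When differentiable convex functions converge pointwise to a differentiable limit, their derivatives converge. Hence $\dot f_R/(Rf_R)\to\beta$, and (11) proves the claim. **Q.E.D.**

*Proof of Proposition 2.*

Rescale the length and rates of the last batch of $u'$ so that $\mu'=\mu$. This leaves the terminal $G'$ unchanged, and we must now show that the rates in question are equal.

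For fixed $z_Z$, the series $G'$ is a constant multiple of $G$. Lemma 1 is linear in $G$, so we may normalize this multiple to one. Uniqueness of asymptotic expansions gives $h_2=h_2'$ and $h_3=h_3'$ for every admissible $v$.

**Incoming arcs.** The operators $\mathcal A$ and $\mathcal A'$ commute, so (4) gives

$$(\lambda-\lambda')G_{c-1}+\sum_{j\in U\setminus\{i\}}(r_{ji}-r'_{ji})S_jG_{c-1}=0.$$

Evaluating at $v$ and dividing by $G_{c-1}(v)>0$ yields

$$|\lambda-\lambda'|\le\sum_{j\in U\setminus\{i\}}|r_{ji}-r'_{ji}|\,c_j/v_j.$$

Let these $v_j$ tend to infinity with $v_Z$ fixed. We obtain $\lambda=\lambda'$ for every $z_Z$, so $r_{bi}=r'_{bi}$ for every $b\in Z$. Lemma 2 gives equality on the remaining incoming arcs. Thus $\mathcal A=\mathcal A'$.

**Outgoing arcs.** Subtracting the two instances of (5) now gives

$$(\mathcal B-\mathcal B')G_{c-1}=\mu[\mathcal A^{-1},\mathcal K-\mathcal K']G_{c-1}+c\mu\mathcal A^{-1}(\mathcal B-\mathcal B')G_c.\tag{12}$$

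Take $v$ as in Lemma 3. In every batch $\|\mathcal A-c_ar_{ai}\|_v=O(1/R)$. So $v$ is admissible for large $R$, and $\mathcal A^{-1}$ is within $O(1/R)$ of a fixed scalar. Since $\|\mathcal K-\mathcal K'\|_v=O(R)$, the commutator in (12) has norm $O(1)$. Also $\|\mathcal B-\mathcal B'\|_v\le C\mathcal B(v)$, because all rates on $E$ are positive.

Evaluating (12) at $v$ and using Lemma 3, we find

$$|\mathcal B(v)-\mathcal B'(v)|\le C+C\,\frac{\mathcal B(v)G_c(v)}{G_{c-1}(v)}=o(R).$$

Hence $\sum_{j\in(Z\cup U)\setminus\{a,i\}}(r_{ij}-r'_{ij})w_j=0$ for every positive $w$, and each coefficient vanishes. **Q.E.D.**

*Proof of Proposition 3.*

Start from $(\{0\},\mathcal I)$ and apply Proposition 1 repeatedly. Each step deletes one node of $Z$, which we are free to choose. Reachability keeps $Z$ nonempty while $U$ is nonempty, so every resource eventually leaves $U$.

If $k$ leaves $U$ in the step that deletes $a$, call $a$ its *parent*. Proposition 2 applies to the arc $(a,k)$ just before that step.

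**A resource and its parent.** Suppose that the parent $a$ of $k$ is a resource. When $a$ left $U$, the node $k$ was still in $U$, so Proposition 2 at $a$ gives $r'_{ak}=\kappa_ar_{ak}$. Proposition 2 at $k$ gives $r'_{ak}=\kappa_kr_{ak}$. Hence $\kappa_a=\kappa_k$.

**An arbitrary arc between resources.** Fix such an arc $e$. Run the procedure until one of its ends leaves $U$. Call that end $j$ and the other $k$. Both were in $U$ just before this step, so $r'_e=\kappa_jr_e$. From then on, delete $j$ only when $Z=\{j\}$. There are two cases.

- The node $k$ leaves $U$ before any step deleting $j$. Just before it leaves, $e\in E(Z,U)$, and its parent is not $j$. Hence $r'_e=\kappa_kr_e$.
- The node $k$ is still in $U$ when $Z=\{j\}$. It is then a descendant of $j$ under the parent relation.

In both cases $\kappa_k=\kappa_j$.

By connectedness, all $\kappa_j$ equal one number $\kappa$, and $r'_e=\kappa r_e$ on all arcs between resources. The first step gives the same identity on arcs out of $0$. For arcs into $0$, it follows from $\mu_j=\sum_kr_{jk}$. **Q.E.D.**

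## C Technical Results in Section 5

*Proof of Theorem 1.*

Equal reduced forms give equal laws by (1). Conversely, suppose that the reduced forms $(q_1,\dots,q_n)$ and $(q'_1,\dots,q'_{n'})$ give the same law. We use induction on $n+n'$.

If one list is empty, the law is $\delta_{\mathbf 0}$, which forces the other to be empty. Otherwise Proposition 3 gives $q'_{n'}=\kappa q_n$, and by symmetry we may assume $\kappa\ge1$. Multiply both laws by $\mathrm e^{-Q(q_n)}$.

If $\kappa=1$, the induction hypothesis completes the proof. If $\kappa>1$, it gives

$$(q_1,\dots,q_{n-1})=(q'_1,\dots,q'_{n'-1},(\kappa-1)q_n).$$

Then $n\ge2$ and $q_{n-1}$ is proportional to $q_n$, which is impossible in a reduced form. **Q.E.D.**

*Proof of Corollary 2.*

The true list of rate vectors is already reduced. Any list of the same length with the same snapshot law has that reduced form, and therefore equals the true list.

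By (1), the snapshot law is continuous in the rates in total variation. The empirical law converges to the true law in total variation almost surely, and hence so does the fitted law. By compactness and uniqueness, the fitted rates converge to the truth. **Q.E.D.**

*Proof of Theorem 2.*

A Layer-1 resource evolves by itself as an M/M/c queue. Write $\lambda,\mu$ for its current rates and $p_n$ for its occupancy probabilities. All constants below are uniform over horizons and price sequences.

**Uniform bounds.** Let $\rho$ be the largest value of $\lambda/\mu$ on the menu, so that $\rho<c$. Raising the arrival rate to $\rho\mu(t)$ gives a time-changed stable M/M/c queue. By monotone coupling, its stationary law dominates our queue at all times. Hence $p_n\le C(\rho/c)^n$ and $p_0\ge\eta$. From the empty state, the probability of being at $c-1$ one period later is bounded below. So $p_{c-1}\ge\eta$ at the end of every period.

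The entire function $H(\xi)=\sum_{n\ge c}p_n\xi^{n-c}$ satisfies (7) with $\mathcal A=\lambda$, $\mathcal B=\mu$ and $\mathcal K=-\lambda$:

$$\dot H=\big(\lambda(\xi-1)+c\mu(\xi^{-1}-1)\big)H+\lambda p_{c-1}-c\mu p_c/\xi.$$

For complex $\xi$ with $|\xi|\ge1$ and $\operatorname{Re}\xi<1/2$, the coefficient of $H$ has real part at most $-\lambda_{\min}(1-\operatorname{Re}\xi)$, and the forcing is bounded. For $|\xi|\le1$ we have $|H|\le1$. Therefore

$$|H(\xi)|\le C\qquad\text{whenever }\operatorname{Re}\xi<1/2.\tag{13}$$

The last period has length one, and the time derivatives of $p_n$ of each fixed order are uniformly bounded on it. The proof of Lemma 1 therefore gives, uniformly as $\xi\to-\infty$,

$$H(\xi)=-\frac{p_{c-1}}{\xi}-\frac{p_{c-2}+(\mu/\lambda)p_{c-1}}{\xi^2}+O(|\xi|^{-3}).\tag{14}$$

**Part 1.** Fix two different prices and a Layer-1 resource at which $\mu/\lambda\ne\mu'/\lambda'$. We claim that, for histories ending in these two prices, the marginals at this resource are separated by a positive constant.

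Otherwise there is a sequence of pairs with $\|p-p'\|_1\to0$. Along it, $H-H'\to0$ on the unit disc. By (13) and Vitali's theorem, $H(\xi)-H'(\xi)\to0$ for every $\xi<0$. Equation (14) and the bound $p_{c-1}\ge\eta$ then give

$$\eta\,|\mu/\lambda-\mu'/\lambda'|\le C/|\xi|$$

for all large negative $\xi$, which is impossible. Since the menu is finite, one separation constant $\delta$ works for all pairs of prices.

Apply this at the end of period $T-k$. In each later period, the difference of the marginals is multiplied by $\mathrm e^{Q}$, where $Q$ is a single-queue generator. Its inverse has $\ell^1$ norm at most $\exp(2(\lambda+c\mu))$. This proves Part 1, already for a Layer-1 marginal, with $\Gamma=2\max(\lambda+c\mu)$.

**Part 2.** Take $T=k+1$ and the sequences $(\mathbf x,\mathbf x,\dots,\mathbf x)$ and $(\mathbf x',\mathbf x,\dots,\mathbf x)$. Let $\pi$ be the product-form steady state under $\mathbf x$, and let $\phi_e>0$ be its flow on arc $e$. Write $\mathbf 1_j$ for the unit vectors, with $\mathbf 1_0=\mathbf 0$. As in Hermon and Salez (2019), the product form gives the Dirichlet form

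$$\mathcal E(f)=\frac12\sum_{e\in E}\phi_e\sum_{\mathbf y}\pi(\mathbf y)\big(f(\mathbf y+\mathbf 1_{e^+})-f(\mathbf y+\mathbf 1_{e^-})\big)^2.$$

Cauchy–Schwarz along a path from $0$ to each resource yields

$$\mathcal E(f)\ge\eta\sum_{i\in\mathcal I}\sum_{\mathbf y}\pi(\mathbf y)\big(f(\mathbf y+\mathbf 1_i)-f(\mathbf y)\big)^2.$$

Up to constants, the right side is the Dirichlet form of independent stable M/M/c queues. Each has a positive spectral gap (Karlin and McGregor 1958), so $\mathcal E(f)\ge\gamma\operatorname{Var}_\pi f$ for some $\gamma>0$.

After the first period, the population is dominated by a Poisson variable, while $\pi(\mathbf y)\ge\eta^{1+|\mathbf y|}$. Both laws therefore have densities in $L^2(\pi)$. After $k$ more periods, both are within $C\mathrm e^{-\gamma k}$ of $\pi$.

**Part 3.** Let $\Delta$ denote the largest total variation distance between corresponding Layer-1 marginals. For the empirical law $\hat\nu$ of $N$ snapshots, the geometric bound on $p_n$ gives $\mathbb E\,\Delta(\hat\nu,\nu)\le C/\sqrt N$.

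Choose a sequence in $\mathcal X^T$ whose law is closest to $\hat\nu$ in $\Delta$. By Part 1, its last $k+1$ prices are correct whenever $2\Delta(\hat\nu,\nu)<\delta\mathrm e^{-\Gamma k}$. Markov's inequality gives $N_k\le C\mathrm e^{2\Gamma k}$.

For the pair in Part 2, the laws of $N$ snapshots are at distance at most $NC\mathrm e^{-\gamma k}$. Success with probability $2/3$ under both sequences requires this distance to be at least $1/3$, which gives the lower bound. **Q.E.D.**
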